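# On the Cost of Ill-Conditioning for Memory-Limited Inference in Stochastic Gradient Descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Batch-means inference for stochastic gradient descent (SGD) needs little memory, but it needs long runs when the Hessian is ill-conditioned. We show that a polynomial cost of ill-conditioning is shared by every one-pass algorithm whose memory is sufficiently far below quadratic. Consider $d$-dimensional Gaussian linear regression with large condition number $\kappa$, coefficients of constant norm, and noise level at most $\nu\le1/\kappa$. With memory between $Cd\log d$ and $\nu^{33}d^2/\log d$ bits, reaching a small mean-square error $\epsilon\ge C\nu$ takes $\Theta(d\sqrt\kappa\log(1/\epsilon))$ observations. Least squares needs $2d+1$. In the same setting, valid confidence regions of small diameter need $\Omega(d\sqrt\kappa)$ observations. For a heteroscedastic family with rank-one limiting covariance, and memory between $d$ and $\kappa^{-17}d^2/\log d$ bits, standard errors of constant relative accuracy also need $\Omega(d\sqrt\kappa)$ observations, even when the true parameter is known.

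## 1 Introduction

Stochastic gradient descent reads each observation once and stores a few vectors. Methods of inference for SGD try to keep both properties. This paper asks how many observations such economy must cost.

Let $\zeta_1,\dots,\zeta_n$ be independent and identically distributed (iid), and let $\theta^*\in\mathbb R^d$ minimize $F(\theta)=\mathbb Ef(\theta,\zeta)$. Write $A=\nabla^2F(\theta^*)$, and let $S$ be the covariance of $\nabla f(\theta^*,\zeta)$. Under the conditions of Polyak and Juditsky (1992), the average $\hat\theta_n$ of the SGD iterates satisfies
$$\sqrt n(\hat\theta_n-\theta^*)\xrightarrow{d}N(0,\Sigma),\qquad \Sigma=A^{-1}SA^{-1}.$$
Wald intervals therefore use a point estimate and the standard errors $s_j/\sqrt n$, where $s_j=\Sigma_{jj}^{1/2}$.

Chen et al. (2020) and Zhu et al. (2023) estimate $\Sigma$ from batch means of the iterates. Singh, Shukla and Vats (2023) use equal batch sizes, which permit a lugsail bias correction without extra memory, and they build simultaneous intervals from the result. Wei et al. (2026) obtain faster rates by another bias reduction. In these methods, a batch must outlast the correlation between iterates. The correlation time grows with the condition number $\kappa$ of $A$, and shorter batches under-estimate the variance. It is natural to hope that a different recursion or correction could remove this dependence.

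Existing lower bounds leave that possibility open. Ni and Huo (2026) and Belomestny et al. (2026) restrict the estimator to an SGD trajectory. Simchowitz et al. (2018), Braverman et al. (2020) and Celentano et al. (2020) restrict it to matrix-vector products. Marsden et al. (2022) and Menart et al. (2026) restrict memory, but concern oracle access to non-smooth objectives.

The closest work is that of Sharan, Sidford and Valiant (2019). For noiseless isotropic Gaussian regression with limited memory, they proved a lower bound of order $d\log\log(1/\epsilon)$, since improved to $d\log(1/\epsilon)$ (OpenAI, 2026). They conjectured that limited memory also forces a polynomial dependence on $\kappa$. We know of no earlier proof of such a dependence for iid observations and arbitrary update rules.

We prove a version of this conjecture with the sharp power $\sqrt\kappa$. Our version has a small positive noise level $\nu\le1/\kappa$ and allows $\nu^{33}d^2/\log d$ bits of memory. The bound matches the rate of the accelerated SGD of Jain et al. (2018). The same argument gives lower bounds for confidence regions and, in a heteroscedastic family, for standard errors.

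Section 2 describes the estimators and the hard design. Section 3 states the main results, and Section 4 applies them to simultaneous inference. Section 5 discusses limitations. The Supplement contains the proofs.

## 2 Memory-limited estimators

### 2.1 General form

An *$M$-bit estimator* has a state in $\{0,1\}^M$ and reads the observations once, in order. Each new state is an arbitrary measurable function of the previous state, the current observation, the time, and a random seed independent of the data. The output is a function of the final state and the seed. Computation and access to the seed are free.

This covers finite-precision SGD with any learning rates, momentum or low-rank preconditioner. It also covers batch-means and lugsail standard errors, provided the stored vectors fit in $M$ bits.

### 2.2 Proposed hard design

Fix a dimension $p$ and numbers $0<\sigma\le\gamma<1$, and put $N=p+\lceil\gamma p\rceil$. Draw $u\sim N(0,I_p/p)$. Given $u$, let the $N$ columns of $G$ be independent standard Gaussian vectors in $u^\perp$. Set
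$$z=\sqrt\gamma\,u+g,\qquad X_i=Gh_i+\sigma e_i, \tag{1}$$
where $g\sim N(0,I_p/p)$, $h_i\sim N(0,I_N/N)$ and $e_i\sim N(0,I_p)$ are independent of each other and of $(u,G)$.

Given $G$, the $X_i$ are iid $N(0,A_0)$ with $A_0=GG^\top/N+\sigma^2I$. Thus $u$ is the flattest direction of the design, and $z$ is a weak hint about it. Kernel vectors were used for memory lower bounds by Dagan, Kur and Shamir (2019).

## 3 Main results

### 3.1 Notation and assumptions

We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm. The letters $c,C$ denote positive absolute constants that may change between lines, and $a\lesssim b$ means $a\le Cb$. Throughout, $\kappa$ exceeds a sufficiently large absolute constant.

- **(A1)** (Model.) The loss is $(y-x^\top\theta)^2/2$, with $x\sim N(0,A)$ and $y=x^\top\theta^*+\varepsilon$. The error $\varepsilon$ is centered Gaussian, independent of $x$, with variance at most $\nu^2$. Further, $\kappa^{-1}I\preceq A\preceq I$ and $1/2\le\|\theta^*\|\le2$.
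- **(A2)** (Noise and memory.) $0<\nu\le1/\kappa$ and $d\le M\le\nu^{33}d^2/\log d$.

Let $\mathcal G$ be the class of models satisfying (A1). All our lower bounds come from the following result.

**Proposition 1.** *There is an absolute $\gamma_0>0$ with the following property. Suppose $0<\sigma\le\gamma\le\gamma_0$, $p\ge 2$ and $p\le M\le\sigma^{33}p^2/\log p$. Let an $M$-bit estimator with free access to $z$ read $X_1,\dots,X_n$ from (1) and output $\hat u$.*

*(i) If $n\le p/\sigma$, then $\mathbb E\|\hat u-u\|^2\ge\exp\{-C\gamma(1+n/p)\}-C\sigma$.*

*(ii) If $\hat u$ is a unit vector, then $\mathbb E\langle\hat u,u\rangle^2\le C\gamma(1+n/p)$ for every $n$.*

The proof is in Supplement B. Its main step concerns an observer who has recorded the estimator's states at regular intervals. We show that even complete knowledge of $G$ on a subspace of dimension $p/2$ barely reduces this observer's error. The next $p/4$ observations can therefore barely reduce it either.

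The step is an integration by parts, as in the van Trees inequality (Gill and Levit, 1995), along a vector field to which the recorded states are almost insensitive. The resulting recursion resembles the state evolution for first-order methods (Celentano et al., 2020), but holds for arbitrary updates.

### 3.2 Point estimation

**Theorem 1.** *Under (A1) and (A2), every $M$-bit estimator $\hat\theta$ satisfies, for every $n$,*
$$\sup_{\mathcal G}\mathbb E\|\hat\theta-\theta^*\|^2\ge\frac14\exp\Big(-\frac{Cn}{d\sqrt\kappa}\Big)-C\nu, \tag{2}$$
$$\inf_{\mathcal G}\mathbb P\big(\|\hat\theta-\theta^*\|\le1/2\big)\le\frac{C(d+n)}{d\sqrt\kappa}. \tag{3}$$

Supplement C gives the proof. The matching upper bound is essentially due to Jain et al. (2018). Supplement D gives a version of their argument that counts bits.

**Proposition 2.** *Under (A1) with $0<\nu\le1/\kappa$, an estimator with $Cd\log(nd/\nu)$ bits satisfies*
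$$\sup_{\mathcal G}\mathbb E\|\hat\theta-\theta^*\|^2\le8\exp\Big(-\frac{n}{(d+2)\sqrt\kappa}\Big)+C\nu.$$

**Corollary 1.** *Assume (A1), (A2), $M\ge Cd\log d$ and $C\nu\le\epsilon\le c$. The smallest $n$ at which an $M$-bit estimator has mean-square error at most $\epsilon$ throughout $\mathcal G$ is $\Theta(d\sqrt\kappa\log(1/\epsilon))$.*

*Proof.* Solve (2) and the bound of Proposition 2 for $n$. By (A2), $\kappa\le1/\nu\le d$, so the upper bound uses $O(d\log d)$ bits. ∎

**Remark 1.** Least squares has mean-square error at most $\nu^2\kappa d/(n-d-1)$ on $\mathcal G$. This is at most $\nu$ when $n=2d+1$, so the factor $\sqrt\kappa$ is due to memory alone. For fixed $0<a\le1$ and large $d$, one may take $M=\lceil d^{2-a}\rceil$ and $\kappa=1/\nu=d^{a/34}$. Constant accuracy then needs $\Omega(d^{1+a/68})$ observations.

### 3.3 Standard errors

Standard errors might be expected to become easy once $\theta^*$ has been found. The next result shows that they need not. Write $s=(s_1,\dots,s_d)$.

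**Theorem 2.** *Let $d\ge2$ be even and $d\le M\le\kappa^{-17}d^2/\log d$. There is a family $\mathcal H$ of heteroscedastic linear models under squared loss, with $\theta^*=0$, $\kappa^{-1}I\preceq A\preceq I$ and $\Sigma$ of rank one, for which the following hold.*

*(i) Every $M$-bit estimator $\hat s$ satisfies*
$$\inf_{\mathcal H}\mathbb P\big(\|\hat s-s\|\le\|s\|/3\big)\le\frac{C(d+n)}{d\sqrt\kappa}.$$

*(ii) An estimator with unrestricted memory satisfies $\sup_{\mathcal H}\mathbb P(\|\hat s-s\|>\|s\|/3)\le Cd/n$.*

This is also proved in Supplement C.

**Remark 2.** Part (i) applies to every choice of batch sizes, lag window and bias correction within the memory bound. It applies even when SGD starts exactly at $\theta^*$.

## 4 Marginal and simultaneous inference

Singh et al. (2023) recommend rectangular confidence regions, since each side has a marginal interpretation. Such regions can be calibrated without estimating $\Sigma$ accurately, but the cost of ill-conditioning remains.

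**Corollary 2.** *Assume (A1) and (A2). Suppose an $M$-bit estimator reports a rectangle or ellipsoid with coverage at least $1-\alpha$ throughout $\mathcal G$. For some model in $\mathcal G$, its diameter exceeds $1/2$ with probability at least $1-\alpha-C(d+n)/(d\sqrt\kappa)$.*

*Proof.* Apply (3) to the center of the region, or to zero if the region is empty or unbounded. ∎

For fixed $\alpha$ and $n\ge2d+1$, the Bonferroni $t$-rectangle from least squares has expected squared diameter $O(\nu d\log d/n)$. A valid memory-limited region is instead comparable in size to $\theta^*$ itself until $n$ is of order $d\sqrt\kappa$.

## 5 Discussion

Within the memory range of Corollary 1, momentum gives the best possible dependence on conditioning. No one-pass method in that range can reproduce the benefit of storing the Hessian.

The results have several limits. We have not optimized the exponents 33 and 17. The proof needs positive noise and does not reach memory $cd^2$, so it does not settle the strongest form of the conjecture of Sharan et al. (2019). It does not cover repeated passes over the same data. Finally, Theorem 2 uses heteroscedastic errors, and the analogous statement for homoscedastic errors is not proved here.

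# Supplementary material

## A Preliminary results

We use three standard facts.

**Result 1** (Davidson and Szarek, 2001). For $a\le b$, the singular values of an $a\times b$ standard Gaussian matrix lie within $\sqrt a+t$ of $\sqrt b$, with probability at least $1-2e^{-t^2/2}$.

**Result 2** (Muirhead, 1982). For such a matrix $K$ and a fixed $x\ne0$, we have $\|x\|^2/x^\top(KK^\top)^{-1}x\sim\chi^2_{b-a+1}$.

**Result 3** (see Eldan, 2020). Let $u$ have moments of all orders. Let $\mathcal F_t$ be generated by some initial information and the path $(t'u+B_{t'})_{t'\le t}$, where $B$ is a standard Brownian motion independent of $u$ and that information. Then
$$\int_0^\infty\mathbb E\|\mathrm{Cov}(u\mid\mathcal F_t)\|_F^2\,dt\le\mathbb E\|u\|^2.$$

The next lemma is also known; for part (b), see Altschuler and Chewi (2023).

**Lemma 1.** *(a) Suppose $\mathbb Ee^{\langle y,X\rangle}\le e^{\|y\|^2}$ for all $y$. If a random label $a$ takes at most $K$ values and $D=\mathbb E[X\mid a]$, then $\mathbb EDD^\top\preceq2I$ and $\mathbb E\|D\|^2\le4\log K$.*

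*(b) Let $\mu$ be a smooth positive density with $\log\mu(x)+\|x\|^2$ convex. If $x\sim\mu$, then $X=\nabla\log\mu(x)$ satisfies the hypothesis of (a).*

*Proof.* (a) Expanding at $y=0$ gives $\mathbb EX=0$ and $\mathbb EXX^\top\preceq2I$, and the first claim follows by Jensen's inequality. If a label has probability $q$, Jensen's inequality also gives $\langle y,D\rangle\le\|y\|^2+\log(1/q)$ at that label. Take $y=D/2$ and average over labels.

(b) Convexity gives $\mu(x+y)\ge\mu(x)\exp\{\langle y,\nabla\log\mu(x)\rangle-\|y\|^2\}$. Integrate in $x$. ∎

We apply the lemma to matrices by treating them as vectors.

## B Proof of Proposition 1

### B.1 Reduction to one stage

Let $t_0=\gamma p$ and $Z(t)=tu+B_t$ for $0\le t\le2t_0$, with $B$ an independent Brownian motion. We may take $z=Z(t_0)/\sqrt{t_0p}$. We prove (i) even when the final output may use the whole path $Z$. The state updates use only $z$.

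Set
$$\delta=\sigma^8,\qquad m=\lfloor\delta p\rfloor,\qquad J=\Big\lfloor\frac p{4m}\Big\rfloor,\qquad r=\Big\lfloor\frac{\delta^2\sigma p}{\log p}\Big\rfloor.$$
The assumptions give $p\ge\sigma^{-33}$, $r\ge1$ and
$$M/r\lesssim\delta m,\qquad r\log p\le\delta^2t_0,\qquad1/J\lesssim\delta. \tag{4}$$

A *block* is $m$ consecutive observations. A *stage* is $J$ consecutive blocks, so it has between $p/8$ and $p/4$ observations. Append ignored observations to complete the last stage; then $n\le2p/\sigma$.

Condition on the seed and on $H=(h_1,\dots,h_n)$. By Result 1 we may assume $\|H\|^2\lesssim1/\sigma$, at a cost of $2e^{-p/2}\le\sigma$ in (i).

To work with densities, let the columns of $G$ given $u$ be $N(0,(I+\Lambda uu^\top)^{-1})$, where $\Lambda\ge p^2$. Our bounds are uniform in $\Lambda$. Since $\sigma>0$, the law of $(u,Z,X_1,\dots,X_n)$ converges in total variation to the original law as $\Lambda\to\infty$. The law of $u$ does not change. So (i) passes to the limit for bounded outputs, and then for all outputs by truncation.

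Let $H_b$ hold the columns of $H$ in block $b$. Write the $p\times m$ data matrix of that block as
$$Y_b+\tau E_b',\qquad Y_b=GH_b+\tau E_b,\qquad\tau=\sigma/\sqrt2,$$
where all $E_b,E_b'$ are independent standard Gaussian matrices. Let $T_b$ be the state after block $b$. Define
$$\epsilon_l(k)=\inf_{\dim R_0\le k}\mathbb E\big\|u-\mathbb E[u\mid T_1,\dots,T_{lJ},Z,G|_{R_0}]\big\|^2.$$
The infimum is over deterministic subspaces $R_0\subset\mathbb R^N$, and $G|_{R_0}$ is the restriction of $G$ to $R_0$.

The data of the next stage are determined by fresh noise and by $G$ on a subspace of dimension at most $p/4$. Hence
$$\epsilon_{l+1}(p/4)\ge\epsilon_l(p/2). \tag{5}$$

**Lemma 2.** *For $l\ge1$,*
$$\epsilon_l(p/2)\ge(1-C\gamma)\,\epsilon_l(p/4)-C\sigma^2.$$
*For $l=0$, the same holds with $\epsilon_0(p/4)$ replaced by $1$.*

The number of stages is at most $1+8n/p\lesssim1/\sigma$. Iterating (5) and Lemma 2 proves (i).

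Part (ii) is trivial if $n>p/\sigma$. Otherwise, let $\mathcal F_t$ be generated by the seed, the final state and $Z$ up to time $t$. By Result 3, some $t\in[t_0,2t_0]$ has $\mathbb E\|\mathrm{Cov}(u\mid\mathcal F_t)\|_F^2\le1/t_0$. Therefore
$$\mathbb E\langle\hat u,u\rangle^2\le\mathbb E\|\mathbb E[u\mid\mathcal F_t]\|^2+t_0^{-1/2}\lesssim\gamma(1+n/p).$$
The last step applies (i) to $\mathbb E[u\mid\mathcal F_t]$ and uses $\mathbb E\|u\|^2=1$.

### B.2 Proof of Lemma 2

Fix $l\ge1$ and a subspace $R_0$ of dimension at most $p/2$. Put $T=(T_1,\dots,T_{lJ})$ and $v'=\mathbb E[u\mid T,Z,G|_{R_0}]$. We must bound $\mathbb E\|u-v'\|^2$ from below. Sums and averages over $b$ run over $1,\dots,lJ$, and all selections are made measurably.

**Step 1: a direction that a typical block cannot predict.** We use random conditioning, an idea of Montanari (2008) and Raghavendra and Tan (2012). For a time $t\in[t_0,2t_0]$ and a list $\mathcal P$ of fewer than $J$ blocks, let $\mathcal A$ be generated by $T$, the path $Z$ up to $t$, and $(GH_b)_{b\in\mathcal P}$. Let $\mathcal A_b$ also include $GH_b$. Set
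$$v=\mathbb E[u\mid\mathcal A],\qquad v_b=\mathbb E[u\mid\mathcal A_b],\qquad K_b=\mathrm{Cov}(u\mid\mathcal A_b).$$

Choose $t$ uniformly, the length of $\mathcal P$ uniformly in $\{0,\dots,J-1\}$, and the entries of $\mathcal P$ and $b$ as iid uniform blocks. By Result 3, the average of $\mathbb E\|K_b\|_F^2$ is at most $1/t_0$. The average of $\mathbb E\|v_b-v\|^2$ is at most $1/J$, because successive conditioning on $J$ blocks gives orthogonal martingale increments. We can therefore fix deterministic $t$ and $\mathcal P$ with
$$\operatorname{avg}_b\mathbb E\|K_b\|_F^2\le2/t_0,\qquad\operatorname{avg}_b\mathbb E\|v_b-v\|^2\le2/J. \tag{6}$$

For any $\mathcal A_b$-measurable matrix $\Omega\succeq0$,
$$\mathbb E(u-v)^\top\Omega(u-v)\le\mathbb E\big[\|\Omega\|_F\|K_b\|_F+\|\Omega\|\,\|v_b-v\|^2\big]. \tag{7}$$
Let $\bar v=v/\|v\|$, or a fixed unit vector if $v=0$. Define
$$\xi=(I-\bar v\bar v^\top)u=(I-\bar v\bar v^\top)(u-v).$$
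The blocks in $\mathcal P$ reveal $G$ on at most $p/4$ dimensions, so $\mathbb E\|u-v\|^2\ge\epsilon_l(p/4)$. Taking $\Omega=\bar v\bar v^\top$ in (7), and using (4) and (6), gives
$$\mathbb E\|\xi\|^2\ge\epsilon_l(p/4)-C\delta. \tag{8}$$

**Step 2: an additional label for each block.** Let $\ell_b(y)$ be the probability that data $y+\tau E_b'$ move the estimator from $T_{b-1}$ to $T_b$, with these states and $z$ held fixed. Put
$$U_b=\tau\nabla\log\ell_b(Y_b)=\mathbb E[E_b'\mid Y_b,T_{b-1},T_b,z],\qquad\Phi_b=\mathbb E[U_bU_b^\top\mid Y_b,T_{b-1},z].$$
Lemma 1(a) gives $\operatorname{tr}\Phi_b\le3M$. Let $f_1,\dots,f_r$ be orthonormal leading eigenvectors of $\Phi_b$, and let $F_b$ project onto their span. Given $(Y_b,T_{b-1},z)$, the state $T_b$ is independent of $u$. Hence
$$\mathbb E\|U_b^\top(I-F_b)u\|^2\le3M/r,\qquad\mathbb E\big[\|U_b\|_F^2\|u\|^2\big]\le3M.$$

Fix an $r^{-1/2}$-net of the unit sphere of $\mathbb R^m$ with at most $(3\sqrt r)^m$ points. Round the directions of $U_b^\top f_1,\dots,U_b^\top f_r,U_b^\top\bar v$ to this net, sending zero vectors to a fixed point. Call the resulting list $a_b$, and let $P_b$ project onto its span.

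The label $a_b$ is a function of $(Y_b,T,z,\bar v)$. It takes at most $\exp(Cmr\log p)$ values. Writing $\xi=(I-F_b)u+F_bu-\langle u,\bar v\rangle\bar v$, we get
$$\|(I-P_b)U_b^\top\xi\|\le\|U_b^\top(I-F_b)u\|+2r^{-1/2}\|U_b\|_F\|u\|.$$
By (4),
$$\mathbb E\|(I-P_b)U_b^\top\xi\|^2\lesssim M/r\lesssim\delta m. \tag{9}$$

**Step 3: the labels add little sensitivity along $\xi$.** Given $u,G,Z$ and all the $E_b$, the probability of $T$ is $\prod_b\ell_b(Y_b)$. So given $(u,G,Z,T)$, the $E_b$ are independent, with densities
$$\mu_b(x)\propto e^{-\|x\|_F^2/2}\,\ell_b(GH_b+\tau x).$$
Because $\ell_b$ is a Gaussian convolution, $\log\ell_b(GH_b+\tau x)+\|x\|_F^2/2$ is convex. Thus Lemma 1(b) applies to $\nabla\log\mu_b(E_b)=U_b-E_b$.

Let $\mathcal F$ be generated by $u,G,Z,T$ and all labels. Define
$$V_b=\mathbb E[E_b\mid\mathcal F],\qquad D_b=\mathbb E[U_b-E_b\mid\mathcal F],\qquad\Omega_b=\mathbb E[D_bD_b^\top\mid u,G,Z,T].$$
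By conditional independence, $D_b$ depends on the labels only through $a_b$. So $\Omega_b$ is a function of $(GH_b,T,z,\bar v)$, and is $\mathcal A_b$-measurable.

Lemma 1(a), summed over the $m$ columns, gives $\|\Omega_b\|\le2m$. It also gives $\operatorname{tr}\Omega_b\lesssim mr\log p$. Hence $\|\Omega_b\|_F\lesssim m\sqrt{r\log p}$. Apply (7) to $(I-\bar v\bar v^\top)\Omega_b(I-\bar v\bar v^\top)$ and use (4) and (6):
$$\operatorname{avg}_b\mathbb E\|D_b^\top\xi\|^2\lesssim m\sqrt{r\log p/t_0}+m/J\lesssim\delta m.$$
Since $V_b=\mathbb E[U_b\mid\mathcal F]-D_b$, Jensen's inequality and (9) yield
$$\sum_b\mathbb E\|(I-P_b)V_b^\top\xi\|^2\lesssim\delta n\lesssim\delta p/\sigma. \tag{10}$$

**Step 4: conditioning.** Let $k=\lfloor7p/8\rfloor$. Choose a $k$-dimensional subspace $R\subset\mathbb R^N$ that contains, and is a function of, the following:

- the subspace $R_0$;
- the ranges of $H_b$ for $b\in\mathcal P$;
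- the ranges of $H_bP_b$ for all $b$;
- the vector $G^\top\bar v$.

Their total dimension is at most $3p/4+(r+1)n/m+1\le(3/4+C\delta)p$, so this is possible for small $\gamma_0$.

Next choose a $(k+3)$-dimensional subspace of $\mathbb R^p$ that contains, and is a function of, $G(R)$, $\bar v$, $v'$ and $Z(2t_0)$. Let $Q$ project onto its orthogonal complement, and set $w=Qu$. Then
$$\|w\|\le\|u-v'\|,\qquad\langle\xi,w\rangle=\|w\|^2,\qquad G^\top w\perp R. \tag{11}$$

Fix $Z$, $T$ and the labels. Then fix, in order, $(GH_b)_{b\in\mathcal P}$, the vector $G^\top\bar v$, and $G|_R$. The first of these determines $\bar v$, the second determines $R$, and the third determines $Q$.

Each step fixes orthogonal coordinates of $G$ chosen from the earlier ones. By Fubini's theorem, the conditional density of $(u,G)$ is proportional to the joint density on the remaining affine space. On this space $u$ is free, and the directions of $G$ are the matrices $\Delta$ with $\bar v^\top\Delta=0$ and $\Delta|_R=0$.

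Up to a constant, the log-density is
$$\begin{aligned}\Psi={}&-\frac{p+2t_0}2\|u\|^2+\langle Z(2t_0),u\rangle+\frac N2\log(1+\Lambda\|u\|^2)\\&-\frac12\|G\|_F^2-\frac\Lambda2\|G^\top u\|^2+\sum_b\log L_b(GH_b).\end{aligned}$$
Here $L_b$ is the Gaussian convolution, with variance $\tau^2$, of $\ell_b(y)\mathbf 1\{y\text{ has label }a_b\}$. Differentiating the Gaussian kernel gives $\nabla\log L_b(GH_b)=V_b/\tau$.

**Step 5: integration by parts.** Consider the vector field
$$\dot u=\|\xi\|^2w,\qquad\dot G=-\xi w^\top G.$$
It is tangent to the affine space, since $\xi\perp\bar v$ and $G^\top w\perp R$. It preserves $G^\top u$, since $\langle\xi,u\rangle=\|\xi\|^2$. Its divergence in $u$ is $(p-k-3)\|\xi\|^2+2\|w\|^2$. Its divergence in $G$ is $-(N-k)\|w\|^2$.

The field is polynomial, and the density and its gradient have Gaussian tails. So the expectation of the divergence plus the derivative of $\Psi$ along the field is zero. By (11), $\langle G^\top\bar v,G^\top w\rangle=0$ and $P_bH_b^\top G^\top w=0$. Averaging over the fixed variables, we obtain
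$$\begin{aligned}(N-k-2)\,\mathbb E\|w\|^2={}&(p-k-3)\,\mathbb E\|\xi\|^2+\mathbb E\big[\omega\|\xi\|^2\|w\|^2\big]+\mathbb E\langle G^\top u,G^\top w\rangle\\&-\frac1\tau\sum_b\mathbb E\big\langle(I-P_b)V_b^\top\xi,\;H_b^\top G^\top w\big\rangle,\end{aligned}\tag{12}$$
where $\omega=N\Lambda/(1+\Lambda\|u\|^2)-p-2t_0$.

We bound the last three terms; the bounds also justify the averaging. First,
$$|\omega|\,\|u\|^2\le\big|N-(p+2t_0)\|u\|^2\big|+\frac N{1+\Lambda\|u\|^2}.$$
We have $\|\xi\|,\|w\|\le\|u\|$, $|N-p-2t_0|\lesssim\gamma p$ and $\operatorname{Var}\|u\|^2=2/p$. So the term containing $\omega$ is at most $C\gamma p\,\mathbb E\|w\|^2+C\sqrt p$ in absolute value.

Second, $\mathbb E\|G^\top u\|^2\le N/\Lambda$. Also $\mathbb E\|G^\top w\|^2\le\mathbb E[\|G\|^2\|u\|^2]\lesssim p$ by Result 1. So the next term is $O(1)$.

Third, by the Cauchy–Schwarz inequality, (10) and $\|H\|^2\lesssim1/\sigma$, the last term is at most
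$$C\sigma^{-1}(\delta p/\sigma)^{1/2}(p/\sigma)^{1/2}=C\sigma^2p$$
in absolute value. Substituting in (12),
$$(N-k+C\gamma p)\,\mathbb E\|w\|^2\ge(p-k-3)\,\mathbb E\|\xi\|^2-C\sigma^2p.$$
Since $p-k\ge p/8$ and $N-p\lesssim\gamma p$, this gives $\mathbb E\|w\|^2\ge(1-C\gamma)\mathbb E\|\xi\|^2-C\sigma^2$. Now use (8) and (11), and take the infimum over $R_0$.

For $l=0$ there are no blocks. Take $\bar v$ deterministic, so that $\mathbb E\|\xi\|^2=1-1/p$, and apply Steps 4 and 5. ∎

## C Proofs of the theorems

### C.1 Geometry of the design

We return to the original law (1). Define
$$\tilde u=\frac{\sigma^2}{\sqrt\gamma}A_0^{-1}z,\qquad\beta=\frac{\sigma^2}\gamma(1+z^\top A_0^{-1}z).$$

**Lemma 3.** *Under the assumptions of Proposition 1, there is an event $\mathcal E$, determined by $(u,G,z)$, with $\mathbb P(\mathcal E^c)\lesssim\sigma^2$, on which*
$$\big|\|u\|-1\big|\le\sigma,\qquad\|\tilde u-u\|+|\beta-1|\lesssim\sigma/\gamma,$$
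$$\|A_0\|\le10,\qquad\|z\|\le3,\qquad A_0+zz^\top\succeq c\gamma^2I.$$

*Proof.* Let $W=GG^\top/N$, let $W^+$ be its pseudoinverse, and put $\bar u=u/\|u\|$. Let $\mathcal E$ be the event that the eigenvalues of $W$ on $u^\perp$ lie in $[\gamma^2/64,9]$ and
$$\big|\|u\|-1\big|\le\sigma,\qquad\|g\|\le2,\qquad|\langle g,\bar u\rangle|\le\sigma\sqrt\gamma,\qquad g^\top W^+g\le16/\gamma.$$
The probability bound follows from Results 1 and 2, Chebyshev's inequality and $p\ge\sigma^{-33}$. The bounds on $\|A_0\|$ and $\|z\|$ are immediate.

Since $A_0u=\sigma^2u$, we have $\tilde u-u=\sigma^2A_0^{-1}g/\sqrt\gamma$. The inequality $(\lambda+\sigma^2)^2\ge4\lambda\sigma^2$ then gives
$$\|\tilde u-u\|^2\le\frac{\langle g,\bar u\rangle^2}\gamma+\frac{\sigma^2g^\top W^+g}{4\gamma}\lesssim\frac{\sigma^2}{\gamma^2}.$$
Similarly, $\beta=\langle z,\bar u\rangle^2/\gamma+O(\sigma^2/\gamma^2)$, and $\langle z,\bar u\rangle=\sqrt\gamma(1+O(\sigma))$.

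Finally, let $x=a\bar u+x_\perp$ with $x_\perp\perp u$, and let $q=x^\top(A_0+zz^\top)x$. Then $x_\perp^\top Wx_\perp\le q$, so $\|x_\perp\|^2\le64q/\gamma^2$. Moreover,
$$|a|\langle z,\bar u\rangle\le|\langle z,x\rangle|+|\langle g,x_\perp\rangle|\le(1+4/\sqrt\gamma)\sqrt q.$$
Hence $\|x\|^2\lesssim q/\gamma^2$. ∎

### C.2 Two regression models

Given $\Gamma\succ0$, a vector $a$ and $\rho>0$, let $x_0\sim N(0,\Gamma)$.

*Model I.* Set $x=x_0+\chi a$ and $y=\rho\chi$, with $\chi\sim N(0,1)$ independent. This is a Gaussian linear model with $A=\Gamma+aa^\top$. Its coefficient vector and noise variance are
$$\theta^\circ=\rho A^{-1}a=\frac{\rho\,\Gamma^{-1}a}{1+a^\top\Gamma^{-1}a},\qquad\frac{\rho^2}{1+a^\top\Gamma^{-1}a}. \tag{13}$$

*Model II.* With probability $1/2$, set $(x,y)=(\sqrt2x_0,0)$. Otherwise set $(x,y)=(\sqrt2a,\pm\rho)$, with a fair sign. Here $\mathbb E[y\mid x]=0$, $A=\Gamma+aa^\top$ and $S=\rho^2aa^\top$. So $\theta^*=0$, $\Sigma=\theta^\circ\theta^{\circ\top}$ and $s_j=|\theta_j^\circ|$.

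### C.3 Proof of Theorem 1

Take $p=d$, $\sigma=\nu$ and $\gamma=C_1/\sqrt\kappa$. Use Model I with
$$\Gamma=A_0/20,\qquad a=z/\sqrt{20},\qquad\rho=\sqrt{\gamma/20}.$$
By (13), $\theta^*=\tilde u/\beta$ and the noise variance is $\sigma^2/(20\beta)$. For a large absolute $C_1$ and large $\kappa$, Lemma 3 shows that the model belongs to $\mathcal G$ on $\mathcal E$. It also gives $\|\theta^*-u\|^2\lesssim\kappa\nu^2\le\nu$ there.

Each observation can be generated from $X_i$, $z$ and the seed, so Proposition 1 applies to $\hat\theta$.

For (2), we may project $\hat\theta$ onto the ball of radius 2. Then
$$\mathbb E\|\hat\theta-u\|^2\le2\sup_{\mathcal G}\mathbb E\|\hat\theta-\theta^*\|^2+C\nu+C\,\mathbb P(\mathcal E^c)^{1/2}.$$
Proposition 1(i) now gives (2) for $n\le d/\nu$. For larger $n$ we have $n/(d\sqrt\kappa)\ge\nu^{-1/2}$, and the right side of (2) is negative once $C$ is large.

For (3), suppose that $\mathcal E$ holds and $\|\hat\theta-\theta^*\|\le1/2$. Then $\|\hat\theta-u\|\le0.6$ and $\|u\|\ge0.9$, so $\langle\hat\theta/\|\hat\theta\|,u\rangle^2\ge0.45$. By Proposition 1(ii) and Markov's inequality, this has probability at most $C\gamma(1+n/d)$. Since $\mathbb P(\mathcal E)\ge1/2$, (3) follows. ∎

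### C.4 Proof of Theorem 2

Take $p=d/2$, $\sigma^2=20/\kappa$ and $\gamma=C_2\sigma$, with $C_2$ a large absolute constant. The assumptions of Proposition 1 hold. Let $o=p^{-1/2}(1,\dots,1)^\top$, and set
$$O=\frac1{\sqrt2}\begin{pmatrix}I&I\\I&-I\end{pmatrix},\qquad\Gamma=\frac1{20}O\begin{pmatrix}A_0&0\\0&\sigma^2I\end{pmatrix}O^\top,\qquad a=\frac1{\sqrt{20}}O\begin{pmatrix}z\\\sqrt\gamma\,o\end{pmatrix}.$$
Keep $\rho=\sqrt{\gamma/20}$. Let $\mathcal H$ consist of the versions of Model II that arise on $\mathcal E$. They satisfy $\kappa^{-1}I\preceq A\preceq I$, and (13) gives
$$\theta^\circ=\frac1{\beta+1}\,O\begin{pmatrix}\tilde u\\o\end{pmatrix}.$$

(i) Define the contraction $\mathcal D:\mathbb R^{2p}\to\mathbb R^p$ by $(\mathcal Dx)_j=(x_j-x_{p+j})/\sqrt2$. Let $\operatorname{clip}$ truncate each coordinate to $[-p^{-1/2},p^{-1/2}]$. Since $s_j=|\theta_j^\circ|$,
$$(\beta+1)\mathcal Ds=\operatorname{clip}(\tilde u).$$
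The variable $\langle\operatorname{clip}(u),u\rangle$ has mean $\mathbb P(|N(0,1)|\le1)>0.68$ and variance $O(1/p)$. So it is at least $2/3$, except with probability $O(1/p)$.

Suppose that this holds, that $\mathcal E$ holds, and that $\|\hat s-s\|\le\|s\|/3$. For large $C_2$ and $\kappa$, Lemma 3 gives $(\beta+1)\|s\|\le3/2$. Hence $(\beta+1)\|\mathcal D\hat s\|\le2$ and
$$(\beta+1)\langle\mathcal D\hat s,u\rangle\ge\frac23-\Big(\frac12+\|\tilde u-u\|\Big)\|u\|\ge\frac1{10}.$$
The unit vector along $\mathcal D\hat s$ thus has inner product at least $1/20$ with $u$. The observations can again be generated from $X_i$, $z$ and the seed. Proposition 1(ii) and Markov's inequality prove (i).

(ii) We may assume $n\ge16d$. Except with probability $O(1/n)$, the sample contains an observation with $y\ne0$ and $n'\ge n/4$ observations with $y=0$. The former reveals $a$ and $\rho$. The latter give iid copies of $x_0$.

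From these, generate $n'$ observations of Model I, whose noise variance is $\sigma^2/\{20(\beta+1)\}\le1/\kappa$. Least squares then estimates $\theta^\circ$ with mean-square error at most $d/(n'-d-1)\lesssim d/n$. Taking coordinatewise absolute values does not increase the error. Since $\|s\|=\|\theta^\circ\|\ge1/2$, Markov's inequality proves (ii). ∎

## D Proof of Proposition 2

The form of the recursion and the potential are those of Jain et al. (2018). Put $D=d+2$ and $\lambda=1/(D\sqrt\kappa)$. Start from $\theta=\psi=0$. On reading $(x,y)$, compute
$$\phi=\frac{\theta+\lambda\psi}{1+\lambda},\qquad\hat g=x(x^\top\phi-y),$$
$$\theta^+=\phi-\frac{\hat g}D,\qquad\psi^+=(1-\lambda)\psi+\lambda\phi-\frac{\sqrt\kappa}D\hat g.$$

For the analysis, translate $\theta^*$ to the origin. Write $\|x\|_K^2=x^\top Kx$ and $\mathcal L=\|\theta\|^2+\kappa^{-1}\|\psi\|_{A^{-1}}^2$. Given the past, $\mathbb E\hat g=A\phi$. Gaussian fourth moments bound both $\mathbb E\|\hat g\|^2$ and $\mathbb E\|\hat g\|_{A^{-1}}^2$ by $D(\|\phi\|_A^2+\nu^2)$.

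Expand $\mathcal L^+$, using convexity and $\kappa^{-1}A^{-1}\preceq I$. The terms in $\|\phi\|_A^2$ cancel, leaving
$$\mathbb E\mathcal L^+\le(1-\lambda)\big\{\kappa^{-1}\|\psi\|_{A^{-1}}^2+(1+2\lambda)\|\phi\|^2-2\lambda\langle\psi,\phi\rangle\big\}+2\nu^2/D.$$
Since $\lambda\psi=(1+\lambda)\phi-\theta$, the last two terms in braces equal $2\langle\theta,\phi\rangle-\|\phi\|^2\le\|\theta\|^2$. Hence
$$\mathbb E\mathcal L^+\le(1-\lambda)\mathcal L+2\nu^2/D. \tag{14}$$
Initially $\mathcal L\le8$. After $n$ steps, the mean-square error is at most $8e^{-\lambda n}+2\nu^2\sqrt\kappa\le8e^{-\lambda n}+2\nu$.

Now round each stored coordinate to a multiple of $\nu/(n\sqrt d)$. The difference from the exact recursion follows the noiseless recursion, plus rounding errors. By (14), the noiseless recursion does not expand the norm $(\mathbb E\mathcal L)^{1/2}$. The accumulated difference is therefore $O(\nu)$ in that norm.

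Stop and output zero if any coordinate exceeds $n/\nu$ in absolute value. Since $\|\theta\|^2+\|\psi\|^2\le\kappa\mathcal L$, Markov's inequality and a union bound give this event probability $O(\kappa\nu^2)=O(\nu)$. Its contribution to the error is $O(\nu)$. The resulting estimator stores $O(d\log(nd/\nu))$ bits. ∎
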